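# A Short Proof of Findley's Proposition on Robbins-Monro Recursions with Non-Monotone Weights, a Restricted Domain and Multiple Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a proposition of Findley on deterministic Robbins-Monro recursions. The weights are nonnegative, tend to zero and have infinite sum, and the perturbations satisfy the Kushner–Clark condition. The function is continuous on a bounded open set that the iterates visit infinitely often and whose boundary contains none of their cluster points. Then the iterates either converge to a zero of the function or have uncountably many cluster points, and in the scalar case every cluster point is a zero. The proof uses one inequality, obtained by summing the recursion over a window of fixed length. It needs no derivatives, no Lyapunov function and no bound on the perturbations.

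## 1 Introduction

This note concerns the cluster points of a sequence $\theta_t$ in $R^d$ that obeys

$$\theta_t=\theta_{t-1}-\delta_t f(\theta_{t-1})+\delta_t w_t,\quad t\ge 1. \tag{1}$$

The $R^d$-valued function $f$ is defined at every $\theta_t$, but it may have singularities elsewhere. The weights satisfy

$$\delta_t\ge 0,\qquad \lim_{t\to\infty}\delta_t=0,\qquad \sum_{t=1}^\infty\delta_t=\infty, \tag{2}$$

and need not be monotone or square summable. The perturbations $w_t$ satisfy the condition of Kushner and Clark (1978), which is (5) below. We write $K$ for the set of cluster points of $\theta_t$. We assume that $f$ is continuous on a bounded open set $\Theta$ that contains $\theta_t$ for infinitely many $t$ and whose boundary does not meet $K$.

Findley (2002) showed in this setting, for bounded $w_t$, that $\theta_t$ is bounded and $K\subset\Theta$. For continuously differentiable $f$ he proved three further assertions. The set $K$ is infinite or a single point. If $f$ has a Lyapunov function, a limit of $\theta_t$ must be a zero of $f$. Finally, when $d=1$,

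$$K\subseteq\Theta_0=\{\theta\in\Theta: f(\theta)=0\}. \tag{3}$$

His proof adapts and repairs work of Fradkov in Derevitzkiĭ and Fradkov (1981). Its six lemmas involve a Gronwall estimate, a second-order expansion of the Lyapunov function, and two windows of suitably small lengths. We prove all of these assertions without the additional hypotheses.

Other routes to (3) are known. Cantor and Findley (2006) note that the result they need for estimating moving average models is implicit in Section 2.2 of Chen (2002). Chen bounds the motion of the iterates over short windows, linearizes a Lyapunov function there, and shrinks the windows to rule out repeated crossings of an interval. Benaïm (1996, 1999) compares the iterates with the flow of $-f$ and uses chain recurrence. Both methods also yield results for $d>1$ that we do not pursue.

The shortest scalar argument known to us is in Lemma 2.6 and Corollary 2.7 of Pemantle (2007), which generalize a result of Hill, Lane and Sudderth (1980); Renlund (2010, Section 2.2) supplies the details. It shows that the iterates must leave an interval on which $f$ is bounded away from zero, and then that they cannot return. However, it relies on the convergence of $\sum\delta_tw_t$. This does not follow from (5), as $\delta_t=1/t$, $w_t=1/\log(t+1)$ shows. One can reach Findley's generality by first decomposing $w_t$ with the equivalence theorem of Wang, Chong and Kulkarni (1996), which adds that theorem to the proof.

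The idea of examining crossings of an interval comes from the works of Fradkov, Findley, Chen and Pemantle just mentioned. Our simplification, in Lemma 4, is to follow a crossing only until it is completed or one window has elapsed, whichever happens first. The summed recursion then consists of two nonnegative terms, one of which is bounded away from zero, and this contradicts (5) directly. Thus the window need not be small, the motion within it need not be estimated, and the perturbations need not be decomposed. The other three lemmas are short forms of standard arguments. No result from the literature is used in the proofs.

## 2 The Proposition and Lemmas

Let $\|\cdot\|$ be the Euclidean norm, and fix a number $\Delta>0$. We consider values of $t$ so large that $\delta_s+\delta_{s+1}\le\Delta$ for all $s\ge t$. The window starting at $t$ ends at

$$u_\Delta(t)=\max\{u\ge t:\delta_t+\cdots+\delta_u\le\Delta\},$$

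and $t<u_\Delta(t)<\infty$ by (2). By maximality, $\Delta-\delta_t-\delta_{u_\Delta(t)+1}<\sum_{s=t+1}^{u_\Delta(t)}\delta_s\le\Delta$, so

$$D(t):=\sum_{s=t+1}^{u_\Delta(t)}\delta_s\longrightarrow\Delta. \tag{4}$$

The Kushner–Clark condition, in the form used by Findley, is

$$r_\Delta(t):=\max_{t<v\le u_\Delta(t)}\Big\|\sum_{s=t+1}^{v}\delta_sw_s\Big\|\longrightarrow 0. \tag{5}$$

**Proposition.** *Let $\theta_t$, $t\ge0$, satisfy (1), where (2) holds and (5) holds for some $\Delta>0$. Let $\Theta$ be a bounded open set on which $f$ is continuous. Assume that $\theta_t\in\Theta$ for infinitely many $t$ and that $K\cap\partial\Theta$ is empty. Then $\theta_t$ is bounded, $K\subset\Theta$, and the following hold.*

*(a) Either $K$ is uncountably infinite, or $K=\{\theta_\infty\}$ and $\theta_t\to\theta_\infty$.*

*(b) If $\theta_t\to\theta_\infty$, then $f(\theta_\infty)=0$.*

*(c) If $d=1$, then $K\subseteq\Theta_0$. If in addition $\Theta_0$ is finite or countable, then $\theta_t$ converges to a point of $\Theta_0$.*

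This contains Findley's Proposition. His part (c) also records that an antiderivative $V$ of a scalar $f$ has the Lyapunov property $V'f>0$ wherever $f\neq0$, which is immediate from $V'f=f^2$.

The hypotheses of the Proposition are in force in all four lemmas. Their proofs rest on the inequality obtained by summing (1):

$$\Big\|\theta_v-\theta_t+\sum_{s=t+1}^{v}\delta_sf(\theta_{s-1})\Big\|\le r_\Delta(t),\qquad t<v\le u_\Delta(t). \tag{6}$$

The first lemma shows that $\theta_t$ is bounded and that $K\subset\Theta$.

**Lemma 1** *(cf. observations (i) and (ii) of Findley, 2002). Some compact subset of $\Theta$ contains $\theta_t$ for all large $t$, and $\theta_{t+1}-\theta_t\to0$.*

**Proof.** Let $A$ be the closure of the set of iterates that lie in $\Theta$. It is compact. A point of $A\cap\partial\Theta$ would be a cluster point of $\theta_t$, so $A\subset\Theta$. Hence $M=\max_A\|f\|$ is finite, and $A$ is at a positive distance from the complement of $\Theta$. By (6) with $v=t+1$,

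$$\|\theta_{t+1}-\theta_t\|\le M\delta_{t+1}+r_\Delta(t)\quad\text{whenever }\theta_t\in A. \tag{7}$$

The right side tends to zero. So for large $t$, $\theta_t\in A$ implies $\theta_{t+1}\in\Theta$, and thus $\theta_{t+1}\in A$. As the sequence visits $A$ infinitely often, it eventually stays there, and (7) gives the second assertion. ■

The next lemma is a form of the classical fact that a bounded sequence with vanishing increments has a connected cluster set (Barone, 1939; Ostrowski, 1966).

**Lemma 2.** *If $\bar\theta,\tilde\theta\in K$ and $0<\rho<\|\tilde\theta-\bar\theta\|$, then some point of $K$ is at distance exactly $\rho$ from $\bar\theta$.*

**Proof.** Infinitely many $t$ satisfy $\|\theta_t-\bar\theta\|\le\rho<\|\theta_{t+1}-\bar\theta\|$. Along these $t$, Lemma 1 gives $\|\theta_t-\bar\theta\|\to\rho$. Take the limit of a convergent subsequence. ■

Thus $K$ is uncountable if it has two points. Otherwise the bounded sequence $\theta_t$ has exactly one cluster point and converges to it. This proves (a). For $d=1$, taking $\bar\theta=\min K$ and $\tilde\theta=\max K$ shows that $K$ is a compact interval, possibly a single point.

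Part (b) follows by applying (6) to a whole window.

**Lemma 3** *(cf. Lemma 5 of Findley, 2002). If $\theta_t\to\theta_\infty$, then $f(\theta_\infty)=0$.*

**Proof.** Put $v=u_\Delta(t)$ in (6) and let $t\to\infty$. Then $\theta_v-\theta_t\to0$. Since $f$ is continuous at $\theta_\infty\in\Theta$, the sum tends to $\Delta f(\theta_\infty)$ by (4). Hence $\Delta f(\theta_\infty)=0$ by (5). ■

It remains to treat a scalar sequence that does not converge.

**Lemma 4** *(cf. Lemma 6 of Findley, 2002). If $d=1$ and $K=[\alpha,\beta]$ with $\alpha<\beta$, then $f=0$ on $K$.*

**Proof.** By continuity it suffices to show that $f(a)=0$ for $\alpha<a<\beta$. Suppose that $f(a)\ne0$. The hypotheses are preserved when $\theta_t$, $w_t$, $f(\theta)$, $\Theta$ are replaced by $-\theta_t$, $-w_t$, $-f(-\theta)$, $-\Theta$, so we may assume that $f(a)>0$. Choose $\varepsilon,m>0$ such that $I=[a-\varepsilon,a+\varepsilon]$ lies in $(\alpha,\beta)$ and $f\ge m$ on $I$.

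Because $\alpha$ and $\beta$ are cluster points, the sequence crosses $[a,a+\varepsilon]$ upward infinitely often. That is, there are arbitrarily large $t$, each with an $n>t$, such that

$$\theta_t\le a,\qquad a<\theta_s<a+\varepsilon\quad(t<s<n),\qquad \theta_n\ge a+\varepsilon.$$

Since $\theta_{t+1}>a$, Lemma 1 gives $\theta_t\ge a-\varepsilon$ when $t$ is large, so that $\theta_t,\dots,\theta_{n-1}\in I$. Now (6) with $v=\min\{n,u_\Delta(t)\}$ yields

$$r_\Delta(t)\ \ge\ (\theta_v-\theta_t)+m\sum_{s=t+1}^{v}\delta_s .$$

Both terms on the right are nonnegative, the first because $\theta_v>a\ge\theta_t$. If $v=n$, the first is at least $\varepsilon$. If $v=u_\Delta(t)$, the second equals $mD(t)$. Therefore $r_\Delta(t)\ge\min\{\varepsilon,mD(t)\}$ for arbitrarily large $t$, contrary to (4) and (5). ■

Lemmas 3 and 4 give $K\subseteq\Theta_0$ for $d=1$, and the last assertion of (c) then follows from (a). This completes the proof of the Proposition.

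**Remark.** Findley was able to close the gap in Fradkov's proof only for $d=1$. In fact (3) can fail for $d=2$ under all the hypotheses of his part (b). The following example adapts the familiar flow on a circle with an arc of equilibria (see Benaïm, 1999, Section 6).

Let $\Theta$ be the open disc of radius 2 about the origin, and set

$$h(x)=\max\{x,0\}^2,\qquad f(x,y)=h(x)\,(y,-x)^T,\qquad V(x,y)=-y.$$

Then $f$ is continuously differentiable, and $\nabla V^Tf=xh(x)>0$ wherever $f\ne0$. With $\delta_t=1/t$ and $\varphi_0=0$, define

$$\varphi_t=\varphi_{t-1}+\delta_t\Big\{h(\cos\varphi_{t-1})+\frac1{\log(t+1)}\Big\},\qquad \theta_t=(\cos\varphi_t,\sin\varphi_t)^T .$$

Taylor's formula shows that (1) holds with $w_t=O(1/\log(t+1))$. So $w_t$ is bounded, and $r_\Delta(t)\le\Delta\sup_{s>t}\|w_s\|\to0$ for every $\Delta>0$. But $\varphi_t\to\infty$ with increments tending to zero, so $K$ is the whole unit circle, whereas $f(1,0)\ne0$.
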